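\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Convergence for PBM-VFL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Tran, Castiglia, Patterson, and Milanova for Poisson Binomial Mechanism Vertical Federated Learning (PBM-VFL). The gradients of this algorithm are biased, and the usual treatment of such gradients bounds their bias and their variance. Our proof needs neither quantity. We subtract the mini-batch sampling error from the update and complete one square. This gives an inequality that holds for every outcome, and the theorem follows by averaging it. The proof closes a gap in the original argument and lowers the coefficient of the error due to privacy noise from $1+2L\eta$ to $1$. Finally, we show that the coefficient $1$ is optimal.
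\end{abstract}

\section{Introduction}

In Vertical Federated Learning (VFL), several parties hold different features of the same samples and train a joint model with the help of a server. Each party maps its features to an embedding, and the server predicts a label from the embeddings. Because embeddings can reveal the underlying data, they are often randomized before they are shared.

PBM-VFL \cite{tran} does this with the Poisson Binomial Mechanism (PBM) \cite{chen}. The server obtains an unbiased estimate of the sum of the embeddings. The estimate then passes through the nonlinear gradient of the loss, so the update is in general biased, and its error may be correlated with the sampling error. The main theorem of Tran et al.\ \cite[Theorem~6.4]{tran} states that training nevertheless reaches a neighborhood of stationarity, whose size is given explicitly by the PBM parameters. That theorem is our subject. The privacy statements in \cite{tran} are logically separate from it, and we neither use nor reprove them.

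Our proof rests on one observation. To control a biased update, one usually replaces it by its conditional mean, and must then estimate both the bias and the fluctuation around that mean. We instead remove only the sampling error from the update. What remains is still random, but it differs from the true gradient by exactly the error that PBM causes. Completing a square therefore produces just the two errors that the assumptions control.

Our contributions are the following.
\begin{enumerate}
\item We prove the convergence theorem from first principles, for all the learning rates in \cite{tran}, with no bias--variance decomposition.
\item We obtain the stated constants, and improve one of them. The original argument yields the stated bound only after it is divided by $1-2L\eta$.
\item We give an instance of PBM-VFL on which our bound is an equality.
\end{enumerate}

\textbf{Related work.}
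The closest work is the analysis of biased stochastic gradient descent (SGD) by Ajalloeian and Stich \cite{ajalloeian}; see also \cite[Lemma~B.1]{liu}. Their descent lemma, combined with Lemma~A.1 of \cite{tran}, gives the simplest earlier route to the theorem that we know. Remark~\ref{compare.rem} lists the steps of that route that we remove. Completing a square in the descent inequality is a standard device. These analyses apply it to the mean of the update, and Li et al.\ \cite[Lemma~2]{li} apply it, outcome by outcome, to the whole update. What we change is the vector to which it is applied.

Other papers study noise inside the forward pass. Castiglia et al.\ \cite[Lemma~1]{castiglia} bound the gradient error by the embedding error using the chain rule, and Lemma~A.1 of \cite{tran} does the same for PBM. Estimate (\ref{error.eq}) below is that bound; we prove it again and claim no novelty for it. Kong et al.\ \cite{kong} treat perturbed forward and backward passes through many layers, under additional assumptions on second derivatives.

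\textbf{Outline.} Sec.~2 recalls two elementary facts. Sec.~3 and Sec.~4 describe the training problem and the algorithm. Sec.~5 contains the theorem and its complete proof, and Sec.~6 concludes. The appendix verifies two examples, which the proof does not use.

\section{Background}

We need the mean squared error of PBM and the quadratic upper bound for smooth functions.

\subsection{Poisson Binomial Mechanism}

Fix $C>0$, $\beta\in(0,\frac14]$, and an integer $b\ge1$. To estimate the sum $s$ of $x_1,\dots,x_M\in[-C,C]$, PBM \cite{chen} draws independent variables $q_m\sim\mathrm{Binom}(b,p_m)$ with $p_m=\frac12+\frac{\beta}{C}x_m$, and returns
\[
\tilde s=\frac{C}{\beta b}\Big(\sum_{m=1}^M q_m-\frac{bM}{2}\Big).
\]
Since $\E q_m=bp_m$, we have $\E\tilde s=s$. Hence
\begin{equation}\label{pbm.eq}
\E(\tilde s-s)^2=\frac{C^2}{\beta^2b^2}\sum_{m=1}^M bp_m(1-p_m)\le\frac{C^2M}{4\beta^2b}.
\end{equation}

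\subsection{Smooth Functions}

If $\nabla f$ is $L$-Lipschitz, then
\begin{equation}\label{smooth.eq}
f(x+v)-f(x)=\int_0^1\langle\nabla f(x+rv),v\rangle\,dr\le\langle\nabla f(x),v\rangle+\frac L2\|v\|^2.
\end{equation}

\section{Training Problem}

There are $N$ samples, $M$ parties, and a server. Party $m$ holds the features $x_m^i$ of sample $i$ and a network $h_m$ with parameters $\theta_m$ and values in $\mathbb{R}^P$. The server holds the labels and parameters $\theta_0$. We write $\ell_i(\theta_0,z)$ for the loss on sample $i$ when the server model receives the input $z\in\mathbb{R}^P$. The networks and losses are differentiable. With $\Theta=(\theta_0,\dots,\theta_M)$, the objective is
\[
\Loss(\Theta)=\frac1N\sum_{i=1}^N\ell_i\big(\theta_0,\hat h_i(\Theta)\big),
\qquad
\hat h_i(\Theta)=\sum_{m=1}^M h_m(\theta_m;x_m^i).
\]
The same average over a random mini-batch $\B$ of size $B$ is denoted by $\Loss_{\B}$. The gradients of $\ell_i$ in its two arguments are $\nabla_0\ell_i$ and $\nabla_{\hat h}\ell_i$. The transposed Jacobian of $h_m(\,\cdot\,;x_m^i)$ at $\theta_m$ is $J_m^i(\theta_m)$.

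The following conditions are required for all parameter values, samples, and parties.

\begin{assumption}[Smoothness]\label{smooth.assum}
The gradient $\nabla\Loss$ is $L$-Lipschitz, with $L>0$. The maps $\nabla_0\ell_i(\theta_0,\cdot)$ and $\nabla_{\hat h}\ell_i(\theta_0,\cdot)$ are Lipschitz with constants $L_0$ and $L_{\hat h}$, respectively.
\end{assumption}

\begin{assumption}[Unbiased gradients]\label{bias.assum}
$\E_{\B}\nabla\Loss_{\B}(\Theta)=\nabla\Loss(\Theta)$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{var.assum}
$\E_{\B}\|\nabla\Loss_{\B}(\Theta)-\nabla\Loss(\Theta)\|^2\le\sigma^2/B$.
\end{assumption}

\begin{assumption}[Bounded embeddings]\label{embed.assum}
$\|h_m(\theta_m;x_m^i)\|_\infty\le C$.
\end{assumption}

\begin{assumption}[Bounded embedding gradients]\label{jac.assum}
The Frobenius norm of $J_m^i(\theta_m)$ is at most $H_m$.
\end{assumption}

These are the assumptions of \cite{tran}, slightly weakened. There, the two gradients of $\ell_i$ must be Lipschitz jointly in $(\theta_0,z)$, and all constants must be positive.

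\section{Algorithm}

PBM-VFL starts from a fixed $\Theta^0$ and uses a learning rate $\eta>0$. Iteration $t$ has three stages and uses fresh randomness.
\begin{enumerate}
\item A mini-batch $\B^t$ is drawn.
\item For each $i\in\B^t$, the parties apply PBM to every coordinate of their embeddings. This gives the server an estimate $\tilde h_i^t$ of $\hat h_i^t:=\hat h_i(\Theta^t)$. The integers $q_m$ are added by secure aggregation, which returns their exact sum and so does not affect convergence.
\item The server differentiates each $\ell_i$ at $(\theta_0^t,\tilde h_i^t)$, the parties back-propagate the result, and everyone takes a gradient step.
\end{enumerate}

When the server input is $z$, back-propagation for sample $i$ returns the vector
\[
\Phi_i^t(z)=\Big(\nabla_0\ell_i(\theta_0^t,z),\ J_1^i(\theta_1^t)\nabla_{\hat h}\ell_i(\theta_0^t,z),\ \dots,\ J_M^i(\theta_M^t)\nabla_{\hat h}\ell_i(\theta_0^t,z)\Big).
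\]
Define
\[
G^t=\frac1B\sum_{i\in\B^t}\Phi_i^t(\tilde h_i^t),
\qquad
g^t=\frac1B\sum_{i\in\B^t}\Phi_i^t(\hat h_i^t).
\]
The algorithm sets $\Theta^{t+1}=\Theta^t-\eta G^t$. By the chain rule, $g^t$ is the noiseless mini-batch gradient $\nabla\Loss_{\B^t}(\Theta^t)$. A run of $T$ iterations has finitely many possible outcomes, so all expectations below are finite.

\section{Analysis}

We first prove the convergence bound and compare the proof with earlier arguments. We then ask whether the error due to PBM can be reduced.

\subsection{Convergence}

Let
\[
K^2=L_0^2+L_{\hat h}^2\sum_{m=1}^M H_m^2,
\qquad
\mathcal{E}=\frac{C^2MPK^2}{4\beta^2b}.
\]

\begin{theorem}\label{conv.thm}
Suppose that Assumptions~\ref{smooth.assum}--\ref{jac.assum} hold and $0<\eta\le\frac1{2L}$. Then, for every $T\ge1$,
\begin{equation}\label{conv.eq}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Loss(\Theta^t)\|^2
\le\frac{2\big(\Loss(\Theta^0)-\E\Loss(\Theta^T)\big)}{\eta T}+2L\eta\frac{\sigma^2}{B}+\mathcal{E}.
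\end{equation}
\end{theorem}

\begin{proof}
Fix $t$, and write $G=G^t$, $g=g^t$, and $a=\nabla\Loss(\Theta^t)$.

By Assumptions~\ref{smooth.assum} and~\ref{jac.assum}, the blocks of $\Phi_i^t$ are Lipschitz with constants $L_0,H_1L_{\hat h},\dots,H_ML_{\hat h}$, so $\Phi_i^t$ is $K$-Lipschitz. Given $\Theta^t$ and $\B^t$, Assumption~\ref{embed.assum} lets us apply (\ref{pbm.eq}) to each of the $P$ coordinates of $\tilde h_i^t$. By convexity of $\|\cdot\|^2$,
\begin{equation}\label{error.eq}
\E\|G-g\|^2\le\E\Big[\frac{K^2}{B}\sum_{i\in\B^t}\|\tilde h_i^t-\hat h_i^t\|^2\Big]\le\mathcal{E}.
\end{equation}

Let $\xi=g-a$ be the sampling error and put $u=G-\xi$, so that $u-a=G-g$. We use (\ref{smooth.eq}), and then $\|u+\xi\|^2\le2\|u\|^2+2\|\xi\|^2$ together with $2L\eta\le1$. For every outcome,
\begin{align}
\frac2\eta\big(\Loss(\Theta^{t+1})-\Loss(\Theta^t)\big)
&\le-2\langle a,u+\xi\rangle+L\eta\|u+\xi\|^2\nonumber\\
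&\le\|u\|^2-2\langle a,u\rangle-2\langle a,\xi\rangle+2L\eta\|\xi\|^2\nonumber\\
&=\|G-g\|^2-\|a\|^2-2\langle a,\xi\rangle+2L\eta\|\xi\|^2.\label{step.eq}
\end{align}
Since $\B^t$ is independent of $\Theta^t$, Assumptions~\ref{bias.assum} and~\ref{var.assum} give $\E\langle a,\xi\rangle=0$ and $\E\|\xi\|^2\le\sigma^2/B$. Take expectations in (\ref{step.eq}), apply (\ref{error.eq}), and average over $t=0,\dots,T-1$. The left side telescopes, and we obtain (\ref{conv.eq}).
\end{proof}

The three terms of (\ref{conv.eq}) measure the decrease in the loss, the sampling error, and the PBM error. Theorem~6.4 of \cite{tran} is the same inequality for $\eta<\frac1{2L}$, with the larger third term $(1+2L\eta)\mathcal{E}$, and so it follows at once. Its printed statement omits the expectation on the left, although its proof ends by taking total expectation. That expectation is necessary (Appendix~\ref{expect.app}).

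\begin{remark}[Asymptotic convergence]
If $\Loss$ is bounded below, $T\ge4L^2$, and $\eta=1/\sqrt T$, then the right side of (\ref{conv.eq}) is at most $\mathcal{E}+O(1/\sqrt T)$.
\end{remark}

\begin{remark}[Larger learning rates]
For $0<L\eta<1$, convexity gives $L\eta\|u+\xi\|^2\le\|u\|^2+\frac{L\eta}{1-L\eta}\|\xi\|^2$. The same proof therefore covers all $\eta<1/L$, with $\frac{L\eta}{1-L\eta}$ in place of $2L\eta$ in (\ref{conv.eq}).
\end{remark}

\begin{remark}[Comparison with the original proof]
Tran et al.\ bound the PBM error separately in the linear and quadratic terms of (\ref{smooth.eq}), and then decompose the second moment of $g$. With $\E_t$ denoting expectation given $\Theta^t$, they arrive at
\[
\frac2\eta\big(\E_t\Loss(\Theta^{t+1})-\Loss(\Theta^t)\big)
\le-(1-2L\eta)\|a\|^2+(1+2L\eta)\mathcal{E}+2L\eta\frac{\sigma^2}{B}.
\]
Their next step drops the factor $1-2L\eta$. Restoring it divides the final bound by a quantity that tends to $0$ as $\eta\to\frac1{2L}$. In (\ref{step.eq}), the linear and quadratic terms in $u$ form a single square, and this factor never appears.
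\end{remark}

\begin{remark}[Comparison with biased SGD]\label{compare.rem}
The bound stated in \cite{tran} can also be derived through \cite[Lemma~2]{ajalloeian}. That route shares (\ref{smooth.eq}), (\ref{error.eq}), and the telescoping sum with ours. Written out in full, it has six further steps:
\begin{enumerate}
\item[(i)] Introduce the conditional mean $\bar G=\E_tG$.
\item[(ii)] Decompose $\E_t\|G\|^2=\|\bar G\|^2+\E_t\|G-\bar G\|^2$.
\item[(iii)] Complete the square in $\bar G$.
\item[(iv)] Bound the bias by Jensen's inequality: $\|\bar G-a\|^2\le\E_t\|G-g\|^2$.
\item[(v)] Recenter the variance: $\E_t\|G-\bar G\|^2\le\E_t\|G-a\|^2$.
\item[(vi)] Split $\|G-a\|^2\le2\|G-g\|^2+2\|\xi\|^2$.
\end{enumerate}
Our proof keeps one completed square and one split, as in (iii) and (vi). It replaces (i) by a subtraction and has no counterpart of (ii), (iv), or (v). As a result, the descent step (\ref{step.eq}) involves no probability at all. The gain over this route lies in the argument, since a finer variance estimate would give it the coefficient $1$ as well.

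One could also complete the square in $G$ itself, as in \cite[Lemma~2]{li}, and discard the remaining negative term. This leaves $\E\|G-a\|^2$, which charges the sampling variance without the factor $L\eta$ and so does not prove the theorem.
\end{remark}

\subsection{Tradeoffs}

A smaller learning rate reduces the sampling term in (\ref{conv.eq}), but it leaves $\mathcal{E}$ unchanged. For a fixed model, $\mathcal{E}$ decreases only when $b\beta^2$ increases, that is, when the embeddings are less noisy. The next result, proved in Appendix~\ref{tight.app}, shows that the algorithm can incur this error in full.

\begin{proposition}\label{tight.prop}
For every $\beta\in(0,\frac14]$ there is an instance with $M=P=b=1$ and $\mathcal{E}>0$ on which (\ref{conv.eq}) is an equality for all $\eta$ and $T$.
\end{proposition}

Thus the coefficient of $\mathcal{E}$ cannot be replaced by a universal constant smaller than $1$. We do not claim that the dependence on $M$, $P$, or $b$ is optimal.

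\section{Conclusion}

We proved the convergence theorem for PBM-VFL by removing the sampling error from the update and completing one square. The argument closes the gap in the original proof and gives the optimal coefficient for the PBM error. It uses the mechanism only through (\ref{pbm.eq}), so it also applies to other estimates of the embedding sum with bounded mean squared error, whether or not they are unbiased.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{tight.prop}}\label{tight.app}

Ajalloeian and Stich \cite{ajalloeian} show that their error bound is tight by using an abstract oracle whose bias cancels the gradient. We produce the same cancellation with PBM noise.

Let $M=N=B=P=b=C=1$ and $R=\frac1{2\beta}\ge2$. Define
\[
h_1(\theta_1)=\sin\theta_1,
\qquad
\ell_1(\theta_0,z)=\tfrac12z|z|-Rz.
\]
Then
\[
\nabla_{\hat h}\ell_1(\theta_0,z)=|z|-R,
\qquad
\nabla\Loss(\Theta)=\big(0,\ (|\sin\theta_1|-R)\cos\theta_1\big).
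\]
The assumptions hold with $L=1+R$, $L_{\hat h}=H_1=1$, and $L_0=\sigma=0$. In particular, $\mathcal{E}=R^2$.

Start at $\Theta^0=0$. PBM returns only the values $\pm R$, and $\nabla_{\hat h}\ell_1$ vanishes at both. Hence $G^t=0$ and $\Theta^t=0$ for all $t$. The left side of (\ref{conv.eq}) is $\|\nabla\Loss(0)\|^2=R^2$, and the right side is $0+0+R^2$. \qed

\medskip
If $L_0$ and $\sigma$ must be positive, as in \cite{tran}, they can be taken arbitrarily small, so the coefficient $1$ remains optimal.

\subsection{Necessity of the Expectation}\label{expect.app}

Let $M=B=P=1$, $T=2$, and $N\ge2$, with uniform sampling. Take $h_1\equiv0$ and $\ell_i(\theta_0,z)=\frac12(\theta_0-y^i)^2$, where $y^1=\sqrt{N-1}$ and all other labels equal $-1/\sqrt{N-1}$. The labels have mean $0$ and second moment $1$. Thus $\Loss(\Theta)=\frac12(\theta_0^2+1)$, and the assumptions of \cite{tran} hold with every constant equal to $1$.

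Start at the minimizer $\Theta^0=0$, and fix $\eta$, $b$, and $\beta$. The first term of the bound is nonpositive however its expectation is conditioned, and the other two terms do not depend on $N$. With probability $1/N$, sample $1$ is drawn first, and then
\[
\frac12\sum_{t=0}^{1}\|\nabla\Loss(\Theta^t)\|^2=\frac{\eta^2(N-1)}{2}.
\]
For large $N$ this exceeds the bound, whether its third term is $\mathcal{E}$ or $(1+2L\eta)\mathcal{E}$. So the theorem must be read in expectation. \qed

\end{document}
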